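# Anti-Damping in Learning Nonlinear Dynamical Systems: An Order Barrier and the Uniqueness of the Implicit Midpoint Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a vector field is fitted to snapshots through a numerical integrator, a damped system can be identified as a growing one. For the scalar linear equation, integrators of arbitrarily high order avoid this artifact. This paper determines which integrators avoid it for nonlinear systems with a quadratic energy. Every Runge–Kutta method of order at least three, and every linear multistep method of order at least two, learns exponential growth from some fixed smooth dissipative system at all sufficiently small step sizes. Among Runge–Kutta methods with nonnegative weights, the only ones free of the artifact are repeated $\theta$-methods with $\theta\le 1/2$. In that class, the implicit midpoint rule, possibly with equal substeps, is therefore the only safe choice of order above one. The results rest on a necessary and sufficient positivity criterion on the Butcher group, valid for all B-series methods.

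## 1 Introduction

A differential equation is often identified by adjusting a candidate vector field until its numerical solution matches recorded states. The identified equation is then analyzed, or simulated with another solver. It matters whether its stability reflects the data or the integrator used in training.

Consider an autonomous system

$$\dot y=f(y)\in\mathbb R^d \tag{1}$$

with flow $\phi_t[f]$ and snapshots $y_j=\phi_{jh}[f]y$. A candidate field $g$ is tested against the snapshots by a scheme

$$Y_i=\sum_{j=0}^n e_{ij}y_j+h\sum_{l=1}^s a_{il}\,g(Y_l),\qquad \sum_{j=0}^n\alpha_jy_j=h\sum_{i=1}^s b_i\,g(Y_i), \tag{2}$$

where $\sum_je_{ij}=1$, $\sum_j\alpha_j=0$ and $\sum_j j\alpha_j=\sum_ib_i=1$. This form includes Runge–Kutta methods ($n=1$, $e_{i0}=1$) with any fixed number of substeps. It also includes linear multistep methods, one-leg methods, and regression on finite differences. Training minimizes the residual

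$$\mathcal R_h[g](y)=\sum_i b_ig(Y_i)-h^{-1}\sum_j\alpha_jy_j,$$

in which the stages are the solutions near $y$.

We also consider consistent one-step methods $S_h$ with a B-series expansion whose remainders are uniform for fields with locally uniformly bounded derivatives. Their residual is $(S_h[g]y-y_1)/h$. Examples are Taylor, Rosenbrock and averaged vector field methods. We call both kinds *B-series schemes*. A scheme has order $p$ if $p$ is the largest integer such that $\mathcal R_h[f]=O(h^p)$ for all smooth $f$.

Lu and Tsai [1] showed that, for $\dot z=\lambda z$, the sign of the learned damping depends on the position of the stability region. They recommended the implicit midpoint rule, and supported this for nonlinear systems by linearization and experiments. The scalar test cannot single out that rule, however. The trapezoidal rule has the same stability function, and all Gauss methods have the same stability region. Two questions remain.

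- **Q1** *Which integrators keep every nonlinear dissipative system dissipative during learning?*
- **Q2** *For the others, can a small step size prevent the learned system from being unstable?*

An *energy* is a positive semidefinite quadratic form $\langle y,y\rangle$, and $f$ is *dissipative* if $\langle y,f(y)\rangle\le0$ everywhere. Semidefinite forms allow clocks, parameters and driving variables to be part of the state. The learner is not told the energy.

**Definition 1.1.** A *learned family of accuracy $N$* for $f$ is a family of smooth fields $g_h$, defined for small $h>0$, with two properties on every compact set. Its derivatives of each order, including order zero, are bounded uniformly in $h$, and $\mathcal R_h[g_h]=O(h^N)$.

Such families exist for every $N$ (Lemma 3.1). The derivative bounds exclude aliasing.

**Definition 1.2.** A scheme is *faithful* if, for every dimension, energy, smooth dissipative $f$ and $N$, each learned family of accuracy $N$ satisfies $\langle y,g_h(y)\rangle\le O(h^N)$ uniformly on compact sets.

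Thus a faithful scheme produces no energy beyond the order of the training error. The contributions of this paper are the following.

- **An order barrier.** A faithful B-series scheme of finite order has order at most two. At order two, its leading error is a positive multiple of that of the midpoint rule (Theorem 3.4).
- **A criterion.** Faithfulness is equivalent to two positivity conditions on the B-series coefficients (Theorem 3.5). This answers Q1.
- **A dichotomy.** A scheme (2) is either faithful, or it turns exponential decay into exponential growth for one fixed system and all small $h$ (Theorem 4.1). This answers Q2 negatively.
- **Uniqueness.** The faithful Runge–Kutta methods with nonnegative weights are exactly the repeated $\theta$-methods with $\theta\le1/2$ (Theorem 5.1).

Table 1 lists the consequences for standard methods.

**Table 1.** Learning nonlinear dissipative systems at small step sizes.

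| Method | Outcome | Reference |
|---|---|---|
| Explicit Euler, implicit midpoint | faithful | Theorems 2.1, 5.1 |
| Implicit Euler, Heun, explicit midpoint | can learn growth | Theorems 4.1, 5.1 |
| Trapezoidal, leap-frog, AB2, BDF2 | can learn growth | Corollary 4.2 |
| RK4, Dormand–Prince, Gauss and Radau with $s\ge2$ | can learn growth | Corollary 4.2 |

### Related works

**Integrators in learning.** The scalar problem is studied in [1, 2], and the resulting spectral bias is discussed further in [3]. Keller and Du [4] study convergence of multistep methods for discovery. Zhu, Jin, Zhu and Tang [5, 6] describe the learned field by the inverse modified differential equation, which goes back to [7]. They prove error bounds and show that this equation inherits Hamiltonian structure exactly for symplectic integrators. Those results do not determine the sign of the learned dissipation.

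**Nonlinear stability and invariants.** In the forward problem, Dahlquist's barrier [8] restricts multistep methods, while algebraically stable Runge–Kutta methods have arbitrarily high order [9, 10]. Our barrier applies to both classes. Inheritance of invariants by modified equations is treated in [11]. The B-series identity expressing conservation of quadratic invariants is classical [12, 13, 14], and our condition (P2) is an inequality version of it.

**Tools.** We use Butcher's group and his polynomial system indexed by trees [15, 12], together with standard theorems on moments [16]. That positivity can limit order is familiar from Pawula [17] and from Bolley and Crouzeix [18]. Section 2 combines Minty's Cayley transform [19] with the rotation estimate behind Yorke's bound on periods [20].

## 2 Nonlinear systems learning with $\theta$-methods

We begin with the positive result, which requires no asymptotics. The $\theta$-method is

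$$y_1=y_0+h\,g\big((1-\theta)y_0+\theta y_1\big).$$

The case $\theta=1/2$ is the implicit midpoint rule.

**Theorem 2.1.** *Let $f$ be $L$-Lipschitz in the Euclidean norm, let $hL<\pi$, and let $0\le\theta\le1/2$. Exactly one field $g$ fits all pairs $(y,\phi_h[f]y)$. It is Lipschitz and dissipates every energy that $f$ dissipates. If $\theta=1/2$, it also conserves every energy that $f$ conserves.*

*Proof.* Put $\Theta(y)=(1-\theta)y+\theta\phi_h[f]y$. The difference $\Delta(t)$ of two distinct solutions satisfies $|\dot\Delta|\le L|\Delta|$. Hence $|\Delta(h)|\ge e^{-hL}|\Delta(0)|$, and the angle between $\Delta(0)$ and $\Delta(h)$ is at most $hL$. Projection onto their bisector gives

$$|\Theta(y)-\Theta(y')|\ge\cos(hL/2)\,e^{-hL}|y-y'|.$$

Thus $\Theta$ is bi-Lipschitz. Its image is closed, and open by invariance of domain, so $\Theta$ is onto. The equation $g(\Theta(y))=(y_1-y)/h$ therefore has a unique solution, which is Lipschitz. With $Y=\Theta(y)$,

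$$2h\langle Y,g(Y)\rangle=\langle y_1,y_1\rangle-\langle y,y\rangle-(1-2\theta)\langle y_1-y,y_1-y\rangle. \tag{3}$$

The remaining claims follow. ∎

The condition $hL<\pi$ is a nonlinear Nyquist condition. A planar rotation shows that it is sharp for the midpoint rule.

## 3 Nonlinear systems learning with B-series schemes

We first compute the energy production of the learned field. We then derive the order barrier and the criterion.

### 3.1 Trees and the learned field

We follow [12, Chapter III]. A rooted tree is $\bullet$ or $u=[\tau_1,\dots,\tau_j]$, where the $\tau_i$ are the branches at the root. It has $|u|$ vertices, symmetry factor $\sigma(u)$, and elementary differential $F(u)=f^{(j)}(F(\tau_1),\dots,F(\tau_j))$, with $F(\bullet)=f$. The tree $u\circ v$ is obtained by attaching $v$ as an extra branch at the root of $u$.

The Butcher group $G$ consists of all real functions $\chi$ on trees, identified with the formal maps

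$$B_\chi(y)=y+\sum_\tau \chi(\tau)\frac{h^{|\tau|}}{\sigma(\tau)}F(\tau)(y).$$

Its product is defined by $B_{\alpha\beta}=B_\alpha\circ B_\beta$, and its identity $\mathrm{id}$ has all coordinates zero. The dilations $(\delta_h\chi)(\tau)=h^{|\tau|}\chi(\tau)$, $h>0$, are automorphisms.

For $u=[\tau_1,\dots,\tau_j]$, define the monomial $X^u(\chi)=\prod_i\chi(\tau_i)$, with $X^\bullet=1$, and give it degree $|u|-1$. A *polynomial* on $G$ is a finite real sum $P=\sum_uP_uX^u$. Products and inverses in $G$ have polynomial coordinates, and $(\alpha\beta)(\tau)$ is jointly homogeneous of degree $|\tau|$. Consequently, $P(\chi x)-P(x)$ has lower degree in $x$ than $P$.

For a smooth function $A$ of the state, put

$$D_uA=\frac{h^{|u|-1}}{\sigma(u)}A^{(j)}\big(F(\tau_1),\dots,F(\tau_j)\big),\qquad D_\bullet A=A.$$

This is the coefficient of $X^u$ in the Taylor expansion of $\chi\mapsto A(B_\chi(y))$. In particular, $D_u$ of a product is computed by multiplying power series. For a state coordinate $y^\nu$, we have $D_{[v]}y^\nu=hD_vf^\nu$, and $D_uy^\nu=0$ if $u$ has several branches. Hence

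$$D_u(Ay^\nu)=y^\nu D_uA+h\sum_{u'\circ v=u}D_{u'}A\,D_vf^\nu. \tag{4}$$

The equation $\mathcal R_h[g]=0$ has a unique formal solution, the *inverse modified field* [5, 6, 7]:

$$g=\sum_u\gamma(u)D_uf,\qquad\gamma(\bullet)=1.$$

For (2), the composition law for B-series determines $\gamma$ and the stages $Y_i=B_{\psi_i}(y)$ recursively in $|u|$. The coefficients $\gamma(u)$ and the elements $\psi_i\in G$ depend only on the scheme. Order $p$ means that $\gamma$ vanishes for $2\le|u|\le p$ but not on all trees with $|u|=p+1$. Let $g_h^{[N]}$ denote the sum over $|u|\le N$.

**Lemma 3.1.** *The fields $g_h^{[N]}$ form a learned family of accuracy $N$. Every such family equals $g_h^{[N]}+O(h^N)$ uniformly on compact sets.*

The proof is in the Appendix.

Let $G_k$ be the group truncated to trees with at most $k$ vertices, viewed as a Euclidean space. *Butcher's field* on $G_k$ is $V(x)(\tau)=X^\tau(x)$. Its elementary differentials vanish for $|u|>k$, and its B-series act by multiplication:

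$$B_\chi(x)=(\delta_h\chi)\,x. \tag{5}$$

This is also verified in the Appendix.

### 3.2 Energy production

**Lemma 3.2.** *Let $q(y)=\langle y,f(y)\rangle$. Then*

$$\langle y,g_h^{[N]}\rangle=\sum_{|u|\le N}\gamma(u)D_uq-h\sum_{|u|+|v|\le N}\gamma(u\circ v)\langle D_uf,D_vf\rangle. \tag{6}$$

*Proof.* By (4), $D_uq=\langle y,D_uf\rangle+h\sum_{u'\circ v=u}\langle D_{u'}f,D_vf\rangle$. Multiply by $\gamma(u)$ and sum. ∎

Our test problem is the scalar equation with a driven coefficient,

$$\dot x=W(x),\qquad \dot w=\lambda(x)w,\qquad w\in\mathbb C, \tag{7}$$

with energy $|w|^2$.

**Lemma 3.3.** *For (7), $g_h^{[N]}=(W_h^{[N]}(x),\hat\lambda_h(x)w)$, where $W_h^{[N]}$ is the truncated inverse modified field of $W$. Let $h\le1$. Suppose that, at a point $x$, we have $|D_u\lambda|\le\epsilon\le1$ and $|D_u\operatorname{Re}\lambda|\le\epsilon'$ for $|u|\le N$. Then at that point*

$$\operatorname{Re}\hat\lambda_h=\sum_{|u|\le N}\gamma(u)D_u\operatorname{Re}\lambda-h\sum_{|u|+|v|\le N}\gamma(u\circ v)\operatorname{Re}\big(D_u\lambda\,\overline{D_v\lambda}\big)+O(h\epsilon\epsilon'+h^2\epsilon^3).$$

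*The implied constant depends only on $N$ and the scheme.*

*Proof.* By (4) and induction, $D_u(\lambda w)$ is complex-linear in $w$. At $w=1$ it equals $D_u\lambda+O(h\epsilon^2)$. Hence $D_uw$ and $D_u|w|^2$ are $O(h\epsilon)$ for $u\ne\bullet$. The product rule gives $D_uq=D_u\operatorname{Re}\lambda+O(h\epsilon\epsilon')$. Substitute into (6). ∎

### 3.3 The order barrier

For the midpoint rule,

$$g=f+\frac{h^2}{24}\big(f''(f,f)-2f'f'f\big)+O(h^4). \tag{8}$$

Up to a positive factor, this is the only admissible leading error beyond first order, even for the Euclidean energy.

**Theorem 3.4.** *Consider a B-series scheme of finite order $p\ge2$. Exclude the case in which $p=2$ and the leading term of $g-f$ is a positive multiple of that in (8). Then there are a smooth $f$ with $y^Tf(y)\le0$ everywhere, a point $y_*$, and $c>0$ such that every learned family of accuracy $p+1$ satisfies*

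$$y_*^Tg_h(y_*)\ge ch^p$$

*for all sufficiently small $h$.*

*Proof.* Take $N=p+1$, and let $W=V$ be Butcher's field on $G_p$. It suffices to find a smooth $\lambda$ such that

$$\operatorname{Re}\lambda\le0,\qquad\operatorname{Re}\lambda(0)=0,\qquad\operatorname{Re}\hat\lambda_1(0)>0. \tag{9}$$

Indeed, choose a smooth $\beta$ equal to $1/r$ near $r=1$, and consider

$$\dot x=r\beta(r)V(x),\qquad \dot r=-\beta(r)\,x^TV(x),\qquad\dot w=\lambda(x)w.$$

This system conserves $|x|^2+r^2$ and dissipates the Euclidean energy. At $y_*=(0,1,w)$,

$$y_*^Tg_h^{[p+1]}(y_*)=h^p\big(C+|w|^2\operatorname{Re}\hat\lambda_1(0)\big),$$

with $C$ independent of $w$. Fix a large $w$ and apply Lemma 3.1.

Suppose that no $\lambda$ satisfies (9). By (5) with $h=1$, the numbers $D_u\lambda(0)$ are the Taylor coefficients of $\lambda$. Let $P$ be a polynomial that vanishes at $0$ and is nonnegative nearby. Apply Lemma 3.3 to $\lambda=-\epsilon P$, multiplied by a cutoff, and let $\epsilon\downarrow0$. This gives

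$$\sum_{|u|=p+1}\gamma(u)P_u\ge0. \tag{10}$$

For an arbitrary polynomial $P$, the choice $\lambda=i\epsilon P$ gives

$$\sum_{|u|+|v|=p+1}\gamma(u\circ v)P_uP_v\ge0. \tag{11}$$

We obtain three rules for $\gamma$ on trees with $p+1$ vertices.

- **(a)** If $u$ has at least three branches, then $\gamma(u)=0$. Use $P=|x|^2+tX^u$ in (10), with $t\in\mathbb R$ arbitrary.
- **(b)** If $|\tau|\ne|\tau'|$, then $\gamma([\tau,\tau'])=0$. Use $P=(x(\tau)\pm x(\tau'))^2$ in (10).
- **(c)** If $|u|\ne|v|$, then $\gamma(u\circ v)=-\gamma(v\circ u)$. Use $P=X^u\pm X^v$ in (11).

Let $p\ge3$. The trees not covered by (a) or (b) are $[\tau]$, and $[\tau,\tau']$ with $|\tau|=|\tau'|=p/2$.

In the first case, (c) gives $\gamma([\tau])=-\gamma(\tau\circ\bullet)$. The latter tree has one branch with one vertex, and its other branches have $p-1\ge2$ vertices in total. So (a) or (b) applies to it.

In the second case, (c) gives $\gamma([\tau,\tau'])=-\gamma(\tau'\circ[\tau])$. The latter tree has one branch with $p/2+1$ vertices, and its other branches have $p/2-1\ge1$ vertices in total. Again (a) or (b) applies. Thus $\gamma$ vanishes on all trees with $p+1$ vertices, a contradiction.

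If $p=2$, rule (c) gives $\gamma([[\bullet]])=-\gamma([\bullet,\bullet])$. Taking $P=x(\bullet)^2$ in (10) gives $\gamma([\bullet,\bullet])\ge0$, and equality would raise the order. This is the excluded case. ∎

### 3.4 A criterion for faithfulness

For a polynomial $P$ on $G$, define

$$\mathcal M[P]=\sum_u\gamma(u)P_u,\qquad\mathcal E[P]=\sum_{u,v}\gamma(u\circ v)P_uP_v.$$

**Theorem 3.5.** *A B-series scheme is faithful if and only if both of the following hold.*

- **(P1)** *$\mathcal M[P]\ge0$ for every polynomial $P$ that is nonnegative on $G$.*
- **(P2)** *$\mathcal E[P]\ge0$ for every polynomial $P$.*

*Proof. Sufficiency.* We use two facts [16, Chapter 1]. By Haviland's theorem, a linear functional on polynomials in finitely many real variables that is nonnegative on nonnegative polynomials is integration against a positive measure. By Richter's theorem, on a finite-dimensional space of integrable functions such an integral equals a finite positive combination of point evaluations.

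Fix $N$ and apply these facts on $G_N$. By (P1), there are finitely many $\nu_j>0$ and $\chi_j\in G$, each with finitely many nonzero coordinates, such that $\gamma(u)=\sum_j\nu_jX^u(\chi_j)$ for $|u|\le N$. By Taylor's theorem, the first sum in (6) is

$$\sum_j\nu_j\,q(B_{\chi_j}(y))+O(h^N)\le O(h^N).$$

Extending the second sum to all $|u|,|v|\le N$ changes (6) by $O(h^N)$. The extended sum is nonnegative by (P2), after writing the energy as a sum of squares. Lemma 3.1 now gives faithfulness.

*Necessity.* If a condition fails, we are in one of two cases. In each, choose an integer $k\ge\max(2,\deg P)$.

- **Case 1.** $P\ge0$ and $\mathcal M[P]=-1$. Put $\mu=-1$ and $K=k$.
- **Case 2.** $\mathcal E[P]=-1$. Put $\mu=i$ and $K=2k+1$.

Define the polynomial

$$\Pi(x,\eta)=\eta^kP(\delta_{1/\eta}x)=\sum_uP_u\,\eta^{k+1-|u|}X^u(x),\qquad x\in G_k. \tag{12}$$

The system $\dot x=V(x)$, $\dot\kappa=0$, $\dot w=\mu\Pi(x,\kappa^2)w$ is dissipative and has the form (7). At $x=0$ and $\kappa=\sqrt h$, equation (5) gives $D_u\lambda=\mu h^kP_u$. With $N=K+1$, Lemma 3.3 yields $\operatorname{Re}\hat\lambda_h=h^K+O(h^{K+1})$ in both cases. Hence the scheme is not faithful. ∎

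## 4 From energy production to instability

Energy produced at one point might be lost again further along the trajectory, so failure of faithfulness need not imply instability. We show that for schemes (2) it does. The idea is to arrange the damping so that an entire arc of a learned periodic orbit produces energy.

**Theorem 4.1.** *A scheme (2) fails to be faithful if and only if the following holds. There are an integer $K\ge1$, a constant $c>0$, a smooth system independent of $h$,*

$$\dot x=W(x),\qquad\dot\kappa=0,\qquad\dot w=\lambda(x,\kappa)w,\qquad\operatorname{Re}\lambda\le-c\kappa^{2K}, \tag{13}$$

*and initial points $(x_h,\sqrt h,1)$ with this property. For every learned family of accuracy $2K+1$, every $T>0$ and all sufficiently small $h$, the solution of $\dot y=g_h(y)$ satisfies*

$$|w(t)|\ge\tfrac12e^{ch^Kt},\qquad0\le t\le Th^{-K}, \tag{14}$$

*and remains during this time in a compact set independent of $h$.*

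The true solution from the same point satisfies $|w(t)|\le e^{-ch^Kt}$. The proof also shows that (14) holds for all $t\ge0$ when $g_h=g_h^{[2K+1]}$. Better training does not help, because a family of higher accuracy also has accuracy $2K+1$.

**Corollary 4.2.** *The growth (14) occurs for every scheme (2) of order at least three, and for every linear multistep method of order at least two.*

*Proof.* Every scheme (2) has finite order by Lemma 4.4 below. The leading error of a second-order linear multistep method is a multiple of $f''(f,f)+f'f'f$. Apply Theorems 3.4 and 4.1. ∎

### 4.1 Separating the learned flow from the stages

Let $\phi^t,\hat\phi^t\in G$ represent the flows over time $th$ of $f$ and of its formal inverse modified field $g$, respectively. Both are one-parameter subgroups whose coordinates are polynomial in $t$. For a polynomial $P$ and $x\in G$, put

$$MP(x)=\mathcal M[P(\,\cdot\,x)],\qquad EP(x)=\mathcal E[P(\,\cdot\,x)].$$

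These are polynomials in $x$. The operator $M-1$ lowers degree, so $M$ is a bijection on polynomials.

For $k\ge\deg P$, consider on $G_k\times\mathbb R^2$ the system

$$\dot x=V(x),\qquad\dot z_1=P(x),\qquad\dot z_2=P(x)z_1. \tag{15}$$

It conserves $z_2-z_1^2/2$. All its B-series terminate (see the Appendix), so formal identities hold exactly at $h=1$. By (4) and (5), the last two components of its inverse modified field are

$$MP(x),\qquad z_1MP(x)+EP(x). \tag{16}$$

The snapshots from $(x,0,0)$ are $(\phi^jx,Z_j,Z_j^2/2)$, where $Z_j=\int_0^jP(\phi^tx)\,dt$. Substitution into (2) gives

$$\sum_ib_iMP(\psi_ix)=\sum_j\alpha_jZ_j, \tag{17}$$

$$\sum_ib_iEP(\psi_ix)=\frac12\sum_j\alpha_jZ_j^2-\sum_ib_iMP(\psi_ix)\Big(\sum_je_{ij}Z_j+\sum_la_{il}MP(\psi_lx)\Big). \tag{18}$$

**Lemma 4.3.** *If a subgroup $H\subset G$ contains all $\psi_i$ and all $\phi^t$, then $\mathcal M[P]$ and $\mathcal E[P]$ depend only on the restriction of $P$ to $H$.*

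*Proof.* Put $\mathcal AQ(x)=\sum_ib_iQ(\psi_ix)$. Since $\sum b_i=1$, the operator $1-\mathcal A$ lowers degree. Thus $\mathcal A^{-1}=\sum_{j\ge0}(1-\mathcal A)^j$, and the sum is finite on each polynomial. Both $\mathcal A$ and $\mathcal A^{-1}$ therefore preserve the property of vanishing on $H$.

Suppose that $P=\tilde P$ on $H$. The right sides of (17) for $P$ and $\tilde P$ agree on $H$, so $MP=M\tilde P$ on $H$. Then the right sides of (18) agree on $H$, so $EP=E\tilde P$ there. Evaluate at $\mathrm{id}$. ∎

**Lemma 4.4.** *For every scheme (2), there is a polynomial homomorphism $\ell:G\to(\mathbb R,+)$ such that*

$$\ell(\hat\phi^t)=t,\qquad\ell(\phi^t)=0,\qquad\ell(\psi_i)=0\quad\text{for all }t,i.$$

*In particular, $g\neq f$ as B-series, so the scheme has finite order.*

*Proof.* Take $f(y)=\lambda y$ and $z=h\lambda$. Each $\chi\in G$ acts as multiplication by a formal series $R_\chi(z)=1+O(z)$. The map $\chi\mapsto\log R_\chi$ is a homomorphism, and each of its coefficients is a polynomial on $G$.

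Write $hg(y)=\hat zy$, where $\hat z=z+O(z^2)$. Put $\zeta=e^z$ and $R_i=R_{\psi_i}$. Then $\log R_{\hat\phi^t}=t\hat z$ and $\log R_{\phi^t}=t\log\zeta$. The scheme reads

$$R_i=\sum_je_{ij}\zeta^j+\hat z\sum_la_{il}R_l,\qquad\sum_j\alpha_j\zeta^j=\hat z\sum_ib_iR_i.$$

Eliminating the $R_i$ gives a polynomial equation for $\zeta$ with coefficients rational in $\hat z$. At $\hat z=0$, the root $\zeta=1$ is simple, since $\sum j\alpha_j=1$. Hence $\zeta$ and all $R_i$ are algebraic functions of $\hat z$, analytic and equal to $1$ at the origin.

We claim that $\hat z$ is not a linear combination of $\log\zeta,\log R_1,\dots,\log R_s$. Otherwise, differentiation with respect to $\hat z$ would express $1$ as a linear combination of logarithmic derivatives of algebraic functions. Continue this identity to infinity along a ray avoiding their zeros and singularities. By Puiseux expansion, each logarithmic derivative is $O(1/\hat z)$, a contradiction.

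The claim remains true after the series in $z$ are truncated at a sufficiently high order. Some linear functional of finitely many coefficients therefore equals $1$ on $\hat z$ and $0$ on all these logarithms. Define $\ell(\chi)$ as its value on $\log R_\chi$. ∎

### 4.2 Proof of Theorem 4.1

For a faithful scheme, $\frac{d}{dt}|w|^2\le O(h^{2K+1})$ on compact sets. This rules out (14) for large $T$. Suppose now that the scheme is not faithful.

**Step 1: an invariant polynomial.** Take $P$ from Case 1 or Case 2 in the proof of Theorem 3.5, and put

$$\tilde P(\chi)=P\big(\chi\,\hat\phi^{-\ell(\chi)}\big).$$

This polynomial is nonnegative if $P$ is, and it agrees with $P$ on $\ker\ell$. By Lemmas 4.3 and 4.4, it has the same values of $\mathcal M$ and $\mathcal E$. Replacing $P$ by $\tilde P$, we may assume that

$$P(\chi\hat\phi^t)=P(\chi)\qquad\text{for all }\chi,t. \tag{19}$$

Define $k,\mu,K,\Pi$ from this $P$ as before, and set $N=2K+1$.

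**Step 2: a periodic driver.** We have $\dim G_k\ge2$ and $V(0)\ne0$. Choose any smooth field on $G_k$ with a hyperbolic attracting periodic orbit through $0$. By the flow-box theorem, a local diffeomorphism fixing $0$ carries this field to $V$. Cutting off its nonlinear part in a sufficiently small ball extends its germ to a global diffeomorphism. We obtain a smooth field $W$ that equals $V$ on an open ball $U$ around $0$ and has a hyperbolic attracting periodic solution $\xi_0$ with $\xi_0(0)=0$.

For small $|h|$, this orbit persists as a periodic solution $\xi_h$ of $W_h^{[N]}$, depending smoothly on $h$. Put $x_h=\xi_h(0)$, and extend $h\mapsto x_h$ smoothly to $\mathbb R$.

Choose a small $t_0>0$ with $\xi_0([-t_0,t_0])\subset U$. Choose a smooth $\rho\ge0$ with $\rho(0)=1$, whose support lies in $U$ and meets the orbit only within $\xi_0((-t_0,t_0))$. These properties of the arc and the support persist for $\xi_h$ when $h$ is small. On $U$, the field $W_h^{[N]}$ is the full inverse modified field of $V$. Thus (5) gives

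$$\xi_h(t)=(\delta_h\hat\phi^{t/h})\,x_h,\qquad|t|\le t_0. \tag{20}$$

**Step 3: the damping.** Let $\tilde\rho=\rho$ in Case 1 and $\tilde\rho=\rho^2$ in Case 2. Let $3c>0$ be the time average of $\tilde\rho$ along $\xi_0$. Define

$$\lambda(x,\kappa)=\mu\,\rho(x)\,\Pi\big(x\,x_{\kappa^2}^{-1},\kappa^2\big)-c\kappa^{2K}.$$

This function is smooth and independent of $h$, and $\operatorname{Re}\lambda\le-c\kappa^{2K}$.

Take $\kappa=\sqrt h$ and $x=\xi_h(t)$ with $|t|\le t_0$. Equations (5), (12), (19) and (20) give

$$\Pi\big(B_\chi(x)\,x_h^{-1},h\big)=h^kP(\chi\hat\phi^{t/h})=h^kP(\chi).$$

Also, $D_u\rho=O(h)$ for $u\ne\bullet$. The product rule therefore yields

$$D_u(\lambda+ch^K)=\mu h^k\big(\rho(x)P_u+O(h)\big).$$

The same formula holds on the rest of the orbit, where $\rho$ vanishes locally. By Lemma 3.3, uniformly in $t$,

$$\operatorname{Re}\hat\lambda_h\big(\xi_h(t),\sqrt h\big)=h^K\big(\tilde\rho(\xi_h(t))-c+O(h)\big). \tag{21}$$

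The time average of the expression in parentheses tends to $2c$. For $g_h^{[N]}$ and small $h$, integration gives $\log|w(t)|\ge ch^Kt-O(h^K)$ for all $t\ge0$. This proves (14) for the truncated field.

**Step 4: an arbitrary learned family.** Fix $T$. Let $C_0h^K$ bound the absolute value of (21), and put $R=2e^{C_0T}$. Follow the solution of $g_h$ for $t\le Th^{-K}$, as long as

$$\Delta(t):=|x(t)-\xi_h(t)|\le h^{N/2},\qquad|\kappa|\le1,\qquad R^{-1}\le|w|\le R.$$

In this region, $g_h-g_h^{[N]}=O(h^N)$ by Lemma 3.1. Hence $\kappa-\sqrt h=O(h^{K+1})$.

Along $\xi_h$, the Floquet multiplier $1$ is simple, and the other multipliers stay in a disc of radius less than one. The forward evolution operators of the variational equation are therefore bounded uniformly in time and in small $h$. Variation of constants gives

$$\Delta(t)\le C\int_0^t\big(h^N+\Delta^2\big)\le2CTh^{K+1}=o(h^{N/2}).$$

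Since $\hat\lambda_h$ is locally Lipschitz uniformly in $h$, the derivative of $\log|w|$ differs from (21) by $O(h^{K+1})$. Over the whole interval this changes $\log|w|$ by $O(h)$. For small $h$, the solution therefore never reaches the boundary of the region, and (14) follows. ∎

## 5 Nonlinear systems learning with nonnegative Runge–Kutta weights

We now solve the criterion for Runge–Kutta methods with $b_i\ge0$. Condition (P1) forces the method to split into equal substeps, and (P2) determines the substep.

Put $c_i=\sum_la_{il}=\psi_i(\bullet)$ and $m_{il}=b_ia_{il}+b_la_{li}-b_ib_l$. For any Runge–Kutta method, (17) and (18) become

$$\sum_ib_iMP(\psi_ix)=\int_0^1P(\phi^tx)\,dt, \tag{22}$$

$$\sum_ib_iEP(\psi_ix)=-\frac12\sum_{i,l}m_{il}\,MP(\psi_ix)\,MP(\psi_lx). \tag{23}$$

**Theorem 5.1.** *A Runge–Kutta method with nonnegative weights is faithful if and only if it has the same B-series as $m$ steps of length $h/m$ of the $\theta$-method, for some $m\ge1$ and $\theta\le1/2$. In particular, the only such methods of order at least two are repetitions of the implicit midpoint rule.*

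*Proof.* For the $\theta$-method, take $x=\psi_1^{-1}$ in (22) and (23). The first identity gives (P1). The second gives $\mathcal E[P]=(\frac12-\theta)\mathcal M[P]^2$, hence (P2) when $\theta\le1/2$. Taking $m$ equal substeps only replaces $h$ by $h/m$ in the inverse modified field, which preserves faithfulness.

Conversely, assume (P1) and (P2). Call a stage *active* if $b_i>0$.

**Step 1: active stages differ by the true flow.** The polynomial map $\pi(\chi)=\phi^{-\chi(\bullet)}\chi$ satisfies $\pi(\phi^t\chi)=\pi(\chi)$. Fix an active $i$ and a tree $\tau$, and put

$$Q(\chi)=\pi(\chi)(\tau)-\pi(\psi_i^{-1})(\tau),\qquad P(\chi)=Q(\chi\psi_i^{-1})^2.$$

Then $P(\phi^t)=0$ for all $t$. At $x=\mathrm{id}$, the right side of (22) vanishes, and every term on the left is nonnegative. The $i$th term gives $\mathcal M[Q^2]=0$. Since $\mathcal M[(Q-t)^2]\ge0$ for all real $t$, it follows that $\mathcal M[Q]=0$.

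Thus $\pi(\psi_i^{-1})(\tau)=\mathcal M[\pi(\cdot)(\tau)]$ is the same for all active $i$. As $\pi(\psi_i^{-1})=\phi^{c_i}\psi_i^{-1}$, we obtain

$$\psi_i=\psi_j\,\phi^{c_i-c_j}\qquad\text{for all active }i,j. \tag{24}$$

**Step 2: active nodes differ by less than one.** By (P1) and Haviland's theorem, a probability measure $\nu$ on $\mathbb R$ represents $\mathcal M$ on polynomials in $\chi(\bullet)$. By (22), the positive measure $\sum_ib_i\nu(\cdot-c_i)$ has the moments of Lebesgue measure on $[0,1]$. A compactly supported measure is determined by its moments, so the two measures are equal. Hence $\nu$ has no atoms, and $\operatorname{supp}\nu+c_i\subset[0,1]$ for each active $i$. The support has at least two points, so

$$|c_i-c_j|<1\qquad\text{for all active }i,j. \tag{25}$$

**Step 3: equal substeps.** Call $\chi\in G$ an *RK element* if $B_\chi$ is the formal step of some Runge–Kutta tableau, not necessarily consistent, applied to the inverse modified field $g$. Compositions and inverses of Runge–Kutta maps are Runge–Kutta maps, so these elements form a subgroup. It contains $\phi^1$ and all $\psi_i$.

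For an RK element, write $B_\chi=\mathrm{Id}+h\sum_j\beta_j\,g\circ B_{\chi_j}$. The stages $\chi_j$ are again RK elements. Define

$$\mathrm w(\chi)=\sum_j\beta_j\chi_j$$

as a formal sum in the group ring $\mathbb R[G]$. This is independent of the tableau. Indeed, for (15) started at $(\mathrm{id},0,0)$, the $z_1$-component of $B_\chi$ is $\sum_j\beta_jMP(\chi_j)$. Here $MP$ ranges over all polynomials, which can take arbitrary values at finitely many distinct points. Composition gives

$$\mathrm w(\alpha\beta)=\mathrm w(\beta)+\mathrm w(\alpha)\beta.$$

Let $\Gamma$ be the additive group of real $t$ for which $\phi^t$ is an RK element. By (24), it contains $1$ and all differences of active nodes. Let $R$ be the stability function of the given method. For $t\in\Gamma$, the series $e^{tz}=R(\hat z)^t$ is rational in $\hat z$, so $tR'/R$ has integer residues. Since $R$ is a nonconstant rational function, $\Gamma$ is discrete. Hence $\Gamma=\frac1m\mathbb Z$ for some $m\ge1$.

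With $\omega=\phi^{1/m}$, we have

$$\sum_ib_i\psi_i=\mathrm w(\omega^m)=\mathrm w(\omega)\,(1+\omega+\dots+\omega^{m-1}).$$

On each coset $\chi\omega^{\mathbb Z}$, the multiplication on the right is multiplication of Laurent polynomials. It is injective and increases the spread of exponents by $m-1$. By (24) and (25), the left side is supported in one coset and has spread at most $m-1$. Therefore $\mathrm w(\omega)=\frac1m\chi$ for a single RK element $\chi$.

**Step 4: the substep is a $\theta$-method.** Write

$$\mathrm w(\chi)=\frac1m\Big(\theta\chi+\sum_j\beta_j\chi_j\Big),$$

where the $\chi_j$ are distinct and different from $\chi$. Apply $B_\omega$ to (15) at $(\mathrm{id},0,0)$, and put $Q=MP$. By (16), the resulting point has

$$z_1=\frac{Q(\chi)}m,\qquad z_2=\frac{Q(\chi)}{m^2}\Big(\theta Q(\chi)+\sum_j\beta_jQ(\chi_j)\Big)+\frac{EP(\chi)}m.$$

Since $\omega$ is an exact flow, $z_2=z_1^2/2$. Together with (P2), this gives

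$$0\le m\,EP(\chi)=Q(\chi)\Big(\big(\tfrac12-\theta\big)Q(\chi)-\sum_j\beta_jQ(\chi_j)\Big).$$

The values of $Q$ at these points are arbitrary. Hence all $\beta_j$ vanish and $\theta\le1/2$.

Thus $B_\omega$ is one $\theta$-step of length $h/m$ for $g$. The given method and the repeated $\theta$-method both send $g=f+O(h)$ to the exact flow of $f$. Their first differing B-series coefficient would survive this substitution, because elementary differentials are linearly independent. Their B-series therefore coincide. ∎

**Remark 5.2 (Negative weights).** The hypothesis $b_i\ge0$ is needed for uniqueness. Two midpoint steps of lengths $2h$ and $-h$ form a second-order method with $b=(2,-1)$ and all $m_{il}=0$. Thus $\mathcal E=0$ by (23) and the invertibility of $\mathcal A$.

For $P\ge0$, equation (22) gives $MP(x)\ge\frac12MP(\beta x)$, where $\beta=\psi_2\psi_1^{-1}$. Hence $MP(x)\ge2^{-j}MP(\beta^jx)$, and the right side tends to zero because $MP(\beta^jx)$ is polynomial in $j$. This method is faithful.

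**Remark 5.3 (Other energies).** If $f$ conserves a smooth function $I$, differentiating $I'f=0$ gives

$$I'\big(f''(f,f)-2f'f'f\big)=-I'''(f,f,f).$$

For the Hamiltonian $I=y_1^4+y_2^2$, this takes both signs. By Theorem 3.4, every faithful second-order scheme increases this convex energy somewhere. Thus the restriction to quadratic energies cannot be removed at order two.

## 6 Explicit examples

The construction in Section 4 covers all schemes, but its exponent $K$ may be large. For two methods that pass the scalar test, a simpler system shows the artifact with an exact fit and without the variable $\kappa$. Let

$$\dot\vartheta=1,\qquad\dot w=e^{\vartheta J}(J+\Lambda)e^{-\vartheta J}w,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad\Lambda=\begin{pmatrix}0&0\\0&-1\end{pmatrix}. \tag{26}$$

This oscillator is damped along a rotating direction and dissipates $|w|^2$. The variable $v=e^{-\vartheta J}w$ satisfies $\dot v=\Lambda v$. We seek a learned field of the same form with $\hat\Lambda$ in place of $\Lambda$. By rotational symmetry, it suffices to fit the step from $\vartheta=0$.

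### 6.1 The trapezoidal rule

The fitting equation is

$$e^{hJ}e^{h\Lambda}-I=\frac h2\Big((J+\hat\Lambda)+e^{hJ}(J+\hat\Lambda)e^{h\Lambda}\Big).$$

For $0<h<\pi$, solving column by column gives

$$\hat\Lambda=\begin{pmatrix}0&1-\dfrac{2\sin h}{h(\cosh h+\cos h)}\\[3mm]\dfrac2h\tan\dfrac h2-1&-\dfrac{2\sinh h}{h(\cosh h+\cos h)}\end{pmatrix}.$$

Both off-diagonal entries are positive, because $\cosh h+\cos h\ge2$, $\sin h<h$ and $\tan(h/2)>h/2$. Thus $\det\hat\Lambda<0$, and the learned system is exponentially unstable for *every* $0<h<\pi$. Its growth rate is $h^4/72+O(h^6)$.

For the same step sizes, $I+e^{hJ}e^{h\Lambda}$ is invertible. The midpoint fit therefore exists everywhere and is dissipative by (3). The two rules have the same stability function but give opposite conclusions about stability.

### 6.2 The two-stage Gauss method

The fitting equation, divided by $h$, is analytic in $(h,\hat\Lambda)$ and reduces to $\hat\Lambda=\Lambda$ at $h=0$. The implicit function theorem and fourth-order accuracy give an exact fit with $\hat\Lambda=\Lambda+O(h^4)$.

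Consider the true solution $w(t)=e^{tJ}e_1$. The stages differ from $w(c_ih)$ by $h^3d_iw'''(0)+O(h^4)$, where

$$d_i=\frac12\sum_la_{il}c_l^2-\frac{c_i^3}6=\mp\frac{\sqrt3}{216}.$$

In the rotating frame they are $v_i=e_1-d_ih^3e_2+O(h^4)$. This step preserves $|w|$, and the method has $m_{il}=0$ and $b_1=b_2=\frac12$. The Runge–Kutta energy identity [9, 10] then gives $v_1^T\hat\Lambda v_1+v_2^T\hat\Lambda v_2=0$. Hence $\hat\Lambda_{11}=d_1^2h^6+O(h^7)$.

The product of the off-diagonal entries is $O(h^8)$. Therefore $\hat\Lambda$ has the eigenvalue

$$\frac{h^6}{15552}+O(h^7),$$

which is positive for all small $h$.

## 7 Conclusion

For nonlinear systems, the stability region does not decide whether learning preserves dissipation. The deciding conditions are (P1) and (P2), and they limit the order to two. For every scheme (2), violating either condition causes exponential growth in some learned system at all small step sizes. Among Runge–Kutta methods with nonnegative weights and order at least two, only repetitions of the implicit midpoint rule avoid this. The recommendation of [1] thus holds in a nonlinear setting where it also excludes the trapezoidal and higher-order Gauss methods.

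These are worst-case results for noise-free snapshots and quadratic energies. In Theorem 4.1 the initial point depends on $h$ and the growth may be slow, so high-order methods can still be preferable over moderate times.

## Appendix

**Proof of Lemma 3.1.** For fields with locally uniformly bounded derivatives, Taylor expansion gives

$$\mathcal R_h[g]=g-f+\sum_{j=1}^{N-1}h^jr_j(f,g)+O(h^N),$$

where each $r_j$ is polynomial in finitely many derivatives of $f$ and $g$. Inserting $g_h^{[N]}$ proves the first claim.

Let $e=g_h-g_h^{[N]}$. Subtracting the two expansions gives, on each closed ball and for some fixed $k$,

$$\|e\|_{C^0}\le Ch^N+Ch\|e\|_{C^k}.$$

Suppose that $\|e\|_{C^0}=O(h^\alpha)$. The interpolation inequality $\|e\|_{C^k}\le C\|e\|_{C^0}^{1-k/r}\|e\|_{C^r}^{k/r}$, with $r$ large, gives $\|e\|_{C^k}=O(h^{\alpha-1/2})$. Hence $\|e\|_{C^0}=O(h^{\min(N,\alpha+1/2)})$. Starting from $\alpha=0$, finitely many repetitions reach $\alpha=N$. ∎

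**Termination of the series and proof of (5).** Give $x(\tau)$ weight $|\tau|$. In (15), give $z_1$ weight $k+1$ and $z_2$ weight $2k+2$. Each component of the field has weighted degree less than the weight of its variable. By induction, the corresponding component of $F(u)$ has degree at most that weight minus $|u|$. Thus $F(u)=0$ for $|u|>k$ in the case of $V$, and for $|u|>2k+2$ in the case of (15).

For $V$, induction on $u$ shows that $F(u)(0)=\sigma(u)e_u$ when $|u|\le k$, where $e_u$ is the coordinate vector. Indeed, the derivative of $X^\tau$ at zero in the directions of the branches of $u$ vanishes unless $\tau=u$. In that case it equals the product of the factorials of the branch multiplicities.

At $h=1$ we therefore have $B_x(0)=x$, and so

$$B_\chi(x)=B_\chi(B_x(0))=B_{\chi x}(0)=\chi x.$$

For general $h$, replace $\chi$ by $\delta_h\chi$. ∎
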